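\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dia}{\pi_{\mathrm{dia}}}
\newcommand{\sgn}{\mathrm{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sum-of-squares Proof of Diamond Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang showed that the diamond transport solves the quadratic-form optimal transport problem for symmetric marginals on the line and a class of completely monotone product costs. We give a direct proof. The addition formula for the cosine turns the transport cost into a sum of four integrated squares. The diamond transport makes three of them vanish, and it minimizes the fourth by the Fr\'echet bound. The linearized transport problem on which the earlier proofs rest is not needed. The same decomposition applies to the $q$-rectangular costs, which were previously reached through successive approximations.

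\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05; 60E15
\end{abstract}

\section{Introduction}

For probability measures $\mu$ and $\nu$ on $\R$, let $\Pi(\mu,\nu)$ be the set of their couplings. Classic optimal transport (OT) minimizes a linear functional over this set. In the \emph{quadratic-form optimal transport} (QOT) of \citet{WZ25}, the cost function $c$ compares two independent draws from the coupling, and the task is
\begin{align*}
\mbox{to minimize}\quad & J(\pi):=\iint c(x,y,x',y')\dd\pi(x,y)\dd\pi(x',y')\\
\mbox{subject to}\quad & \pi\in\Pi(\mu,\nu).
\end{align*}
Their main theorem \citep[Theorem 12]{WZ25} concerns symmetric marginals and the costs $\phi((x-x')^2)\phi((y-y')^2)$, where $\phi$ is completely monotone and satisfies a concavity condition. It identifies the minimizer as the \emph{diamond transport} $\dia$. For centered marginals, this coupling matches the two absolute values antimonotonically and gives them independent fair signs.

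We know of two proofs. The original one shows that $J$ is convex, linearizes it at $\dia$, and solves the classic OT problem with cost $\tilde c(x,y)=\int c(x,y,\cdot,\cdot)\dd\dia$. The hard step is to find the sign of $\partial_x\partial_y\tilde c$ on each quadrant \citep[Lemma 13 and Appendix G]{WZ25}. The second proof, in \citet[Theorem 2 and Remark 1]{WZ26}, is much shorter and is the work closest to ours. It keeps the reduction by convexity to a first-variation inequality. That inequality is proved by rearrangement, using the above description of $\dia$ together with monotonicity and supermodularity of a mixed derivative of the cost. This method also covers some non-product costs, which we do not consider. Both papers obtain the $q$-rectangular costs $|(x-x')(y-y')|^q$ by approximation. The second one uses three limits: a truncation of the marginals, a regularization of the cost, and a Taylor expansion of an exponential kernel.

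Our proof does not linearize. It splits $J$ into terms that $\dia$ minimizes separately. The idea is visible in the following case.

\begin{example}\label{ex:intro}
Take $c=(x-x')^2(y-y')^2$ and bounded marginals that are symmetric about $0$. If $(X,Y)$ has law $\pi$, then
\begin{equation}\label{eq:q2}
J(\pi)=2\E[X^2]\E[Y^2]+2\E[X^2Y^2]+4\E[XY]^2 .
\end{equation}
The first term is fixed by the marginals. The second is smallest when $|X|$ and $|Y|$ are antimonotone. The third is a square, and independent fair signs make it vanish. Hence $\dia$ is a minimizer.
\end{example}

Our contribution is the observation that the general case has the same form. The decomposition is \eqref{eq:split} below. Once it is written down, the concavity condition is used only to say that an even concave function of $x$ decreases in $|x|$. There is no first variation, mixed derivative or supermodularity to check, and no approximation.

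The tools are not new. The description of $\dia$ by absolute values and signs is taken from \citet{WZ26}, who also prove uniqueness by a midpoint argument and cosine representations. Writing such energies as integrated squares of Fourier transforms is familiar from distance covariance \citep{SRB07}. Lemma \ref{lem:rearr} is the classical bound of \citet{H40} and \citet{F51}, applied to one copy of $\pi$ at a time as in \citet[Theorem 8 and Example 12(iv)]{WZ25}. We prove everything we use, except for Bernstein's theorem and basic facts of probability theory.

Section \ref{sec:framework} sets up the notation, Section \ref{sec:diamond} contains the proofs, and Section \ref{sec:concl} concludes. One hypothesis of the main theorem must be read as holding on an interval, as both earlier proofs read it; Appendix \ref{app:interval} shows that the statement is false otherwise. Appendix \ref{app:rect} treats the rectangular cost, so that all three diamond theorems of \citet{WZ25} are covered. They are listed in Table \ref{tab}.

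\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Cost function $c$ & Marginals & In \citet{WZ25} & Location\\ \hline
$\phi((x-x')^2)\phi((y-y')^2)$ & symmetric & Theorem 12 & Theorem \ref{thm:main}\\ \hline
$|(x-x')(y-y')|^q$, $q\in(1,2]$ & symmetric & Theorem 14 & Theorem \ref{thm:q}\\ \hline
$|(x-x')(y-y')|$ & general & Theorem 11 & Theorem \ref{thm:rect}\\ \hline
\end{tabular}
\caption{QOT problems solved by $\dia$. Conditions on $\phi$ and on moments are given in the theorems.}
\label{tab}
\end{table}

\section{Framework}\label{sec:framework}

Throughout, $(X,Y)$ and $(X',Y')$ are independent with common law $\pi\in\Pi(\mu,\nu)$, so that $J(\pi)=\E[c(X,Y,X',Y')]$. We write $F_\mu$ for the cdf of $\mu$, $Q_\mu$ for its left quantile function, and $\mathcal P_q(\R)$ for the laws with a finite $q$-th absolute moment. Let $\R_+=[0,\infty)$. The words ``increasing'' and ``decreasing'' are meant in the non-strict sense.

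\begin{definition}
The \emph{diamond transport} $\dia\in\Pi(\mu,\nu)$ is the law of $(Q_\mu(U),Q_\nu(V))$, with $(U,V)$ uniform on the curve $|u-1/2|+|v-1/2|=1/2$.
\end{definition}

Take independent random variables $R,\varepsilon_1,\varepsilon_2$, where $R$ is uniform on $(0,1)$ and $\varepsilon_1,\varepsilon_2$ are uniform on $\{-1,1\}$. The signs select one of the four sides of the curve, and we may set
\begin{equation}\label{eq:UV}
2U-1=\varepsilon_1R,\qquad 2V-1=\varepsilon_2(1-R).
\end{equation}

A law on $\R$ is \emph{symmetric} if it is invariant under the reflection about some point. Our costs depend only on differences, so we always translate this point to $0$. Then $Q_\mu(1-p)=-Q_\mu(p)$ for all but countably many $p\in(0,1)$. For symmetric $\mu$ and $\nu$, \eqref{eq:UV} therefore shows that
\begin{equation}\label{eq:signs}
\dia\mbox{ is the law of }\big(\varepsilon_1A(R),\,\varepsilon_2B(R)\big),
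\end{equation}
where $A(r)=Q_\mu((1+r)/2)\ge0$ is increasing and $B(r)=Q_\nu(1-r/2)\ge 0$ is decreasing.

A continuous function $\phi:\R_+\to\R_+$ is \emph{completely monotone} if it is smooth on $(0,\infty)$ and $(-1)^n\phi^{(n)}\ge0$ there for every $n\ge0$. Bernstein's theorem \citep[Theorem 1.4]{SSV12} states that such a function has the form $\phi(u)=\int e^{-ru}\dd\rho(r)$ for a finite positive measure $\rho$ on $\R_+$. Since $z\mapsto e^{-rz^2}$ is the characteristic function of the normal law $\mathrm N(0,2r)$, we get
\begin{equation}\label{eq:cos}
\phi(z^2)=\int_\R\cos(sz)\dd\Lambda(s),\qquad\mbox{where }\Lambda=\int \mathrm N(0,2r)\dd\rho(r).
\end{equation}
The measure $\Lambda$ is finite. If $\phi$ is non-constant, then $\rho((0,\infty))>0$ and $\Lambda$ has full support.

\section{Optimality of the diamond transport}\label{sec:diamond}

\subsection{Completely monotone cost functions}

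We begin with the main theorem.

\begin{theorem}[{\citealp[Theorem 12]{WZ25}}]\label{thm:main}
Let $\mu,\nu$ be symmetric, let $\phi$ be completely monotone, and let
$$c(x,y,x',y')=\phi((x-x')^2)\,\phi((y-y')^2).$$
Assume that
\begin{equation}\label{eq:cond}
\phi'(u)+2u\phi''(u)\le0
\end{equation}
for all $u>0$ in an interval $\mathcal D\subseteq\R_+$ that almost surely contains $(X-X')^2$ and $(Y-Y')^2$. Then $\dia$ minimizes $J$ over $\Pi(\mu,\nu)$. If $\phi$ is non-constant, there is no other minimizer.
\end{theorem}

\begin{remark}
The original statement does not say that $\mathcal D$ is an interval. Its proof uses this when it infers the monotonicity of a first derivative from \eqref{eq:cond}, and Assumption 1 of \citet{WZ26} is also imposed on whole intervals. Example \ref{ex:counter} shows that the requirement cannot be dropped.
\end{remark}

The proof uses one elementary lemma, on costs that see only absolute values.

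\begin{lemma}\label{lem:rearr}
Let $\mu,\nu$ be symmetric about $0$ and supported in an interval $I=-I$. Let $k:I^2\to\R_+$ be a continuous function of $(|x|,|x'|)$ that is decreasing in both of these variables or increasing in both. Then $\dia$ minimizes $\E[k(X,X')k(Y,Y')]$ over $\Pi(\mu,\nu)$.
\end{lemma}

\begin{proof}
Fix $x',y'\in I$ and put $f=k(\cdot,x')$ and $g=k(\cdot,y')$. For every coupling,
$$
\E[f(X)g(Y)]=\iint_{\R_+^2}\p\big(f(X)>a,\,g(Y)>b\big)\dd a\dd b
\ge\iint_{\R_+^2}\big(\mu\{f>a\}+\nu\{g>b\}-1\big)_+\dd a\dd b .
$$
Under \eqref{eq:signs}, one of the two events says that $R$ lies in an initial segment of $(0,1)$, and the other that $R$ lies in a final segment. Two such segments are disjoint or cover $(0,1)$, so $\dia$ attains the bound. Hence $\iint k(x,x')k(y,y')\dd\pi(x,y)\dd\pi(x',y')$ does not increase when the first copy of $\pi$ is replaced by $\dia$. By Tonelli's theorem, we may then fix $(x,y)$ and replace the second copy in the same way.
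\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $s,t\in\R$, define
\begin{align*}
m_0^\pi(s,t)&=\E[\cos(sX)\cos(tY)], & m_1^\pi(s,t)&=\E[\sin(sX)\cos(tY)],\\
m_2^\pi(s,t)&=\E[\cos(sX)\sin(tY)], & m_3^\pi(s,t)&=\E[\sin(sX)\sin(tY)].
\end{align*}
The addition formula for the cosine and the independence of the two copies give
\begin{equation}\label{eq:four}
\E\big[\cos(s(X-X'))\cos(t(Y-Y'))\big]=\sum_{j=0}^3m_j^\pi(s,t)^2 .
\end{equation}
Let $\psi(z)=\phi(z^2)$, take $\Lambda$ from \eqref{eq:cos}, and put
$$k(x,x')=\int\cos(sx)\cos(sx')\dd\Lambda(s)=\frac{\psi(x-x')+\psi(x+x')}2 .$$
Integrate \eqref{eq:four} against $\Lambda\otimes\Lambda$. The left side becomes $J(\pi)$, and the term $j=0$ becomes $\E[k(X,X')k(Y,Y')]$. With $\|\cdot\|$ the norm of $L^2(\Lambda\otimes\Lambda)$, we obtain
\begin{equation}\label{eq:split}
J(\pi)=\E[k(X,X')k(Y,Y')]+\|m_1^\pi\|^2+\|m_2^\pi\|^2+\|m_3^\pi\|^2 .
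\end{equation}

The last three terms vanish at $\dia$, because of the independent signs in \eqref{eq:signs}. For the first term, let $d\in[0,\infty]$ be the larger of the two support diameters, so that both supports lie in $I=\{x\in\R:|x|\le d/2\}$. The interval $\mathcal D$ must contain $(0,d^2)$, so $\psi''(z)=2\phi'(z^2)+4z^2\phi''(z^2)\le0$ for $0<z<d$. As $\psi$ is continuous and decreasing in $|z|$, it is concave on $\{|z|\le d\}$. Thus $k\ge0$ is even and concave in each variable on $I$, and so it decreases in $|x|$ and in $|x'|$. By Lemma \ref{lem:rearr}, $\dia$ minimizes the first term too. It therefore minimizes $J$.

For uniqueness, note that $m_j^\pi$ is linear in $\pi$. For any two couplings $\pi$ and $\tilde\pi$, integrating \eqref{eq:four} then gives
\begin{equation}\label{eq:mid}
J\Big(\frac{\pi+\tilde\pi}2\Big)+\frac14\sum_{j=0}^3\|m_j^\pi-m_j^{\tilde\pi}\|^2=\frac{J(\pi)+J(\tilde\pi)}2 .
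\end{equation}
If both are minimizers, the four norms vanish. For non-constant $\phi$, the measure $\Lambda$ has full support, so the continuous functions $m_j^\pi$ and $m_j^{\tilde\pi}$ agree everywhere. The characteristic function of $\pi$ is $m_0^\pi-m_3^\pi+\mathrm i(m_1^\pi+m_2^\pi)$, and hence $\pi=\tilde\pi$.
\end{proof}

\subsection{The \texorpdfstring{$q$}{q}-rectangular cost function}

Replacing $\cos$ by $1-\cos$ gives the next result. It contains Theorem 14 of \citet{WZ25}, which assumes moments of order $2+\delta$. The weaker moment condition and the uniqueness statement are due to \citet[Theorem 4]{WZ26}.

\begin{theorem}\label{thm:q}
Let $q\in(1,2]$, let $\mu,\nu\in\mathcal P_q(\R)$ be symmetric, and let
$$c(x,y,x',y')=|(x-x')(y-y')|^q.$$
Then $\dia$ minimizes $J$ over $\Pi(\mu,\nu)$. If $q<2$, there is no other minimizer.
\end{theorem}

\begin{proof}
The function $k(x,x')=(|x-x'|^q+|x+x'|^q)/2$ is even and convex in each variable, so it increases in $|x|$ and in $|x'|$. By Lemma \ref{lem:rearr}, $\dia$ minimizes $\E[k(X,X')k(Y,Y')]$.

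Suppose that $q<2$. By scaling, there is $C_q>0$ such that $\mathrm d\Lambda(s)=C_q|s|^{-1-q}\dd s$ satisfies
$$|z|^q=\int_\R(1-\cos(sz))\dd\Lambda(s),\quad\mbox{and thus}\quad k(x,x')=\int_\R(1-\cos(sx)\cos(sx'))\dd\Lambda(s).$$
Let $w(s,t)=1-\E[\cos(sX)]^2-\E[\cos(tY)]^2$, which does not depend on $\pi$. Using \eqref{eq:four} and $\E[\sin(sX)]=\E[\sin(tY)]=0$, we find
\begin{align*}
\E\big[(1-\cos(s(X-X')))(1-\cos(t(Y-Y')))\big]&=w+\sum_{j=0}^3(m_j^\pi)^2,\\
\E\big[(1-\cos(sX)\cos(sX'))(1-\cos(tY)\cos(tY'))\big]&=w+(m_0^\pi)^2 .
\end{align*}
Both integrands on the left are nonnegative. By Tonelli's theorem, \eqref{eq:split} and \eqref{eq:mid} hold again, now as identities in $[0,\infty]$. By \eqref{eq:split}, $\dia$ is a minimizer. The minimum is at most $J(\mu\otimes\nu)<\infty$ and $\Lambda$ has full support, so \eqref{eq:mid} gives uniqueness as before.

Suppose that $q=2$. Then $k(x,x')=x^2+x'^2$, and \eqref{eq:q2} reads $J(\pi)=\E[k(X,X')k(Y,Y')]+4\E[XY]^2$. Since $\E[XY]=0$ under $\dia$, it suffices to verify \eqref{eq:q2}. Write $(X-X')(Y-Y')=S-T$ with $S=XY+X'Y'$ and $T=XY'+X'Y$. Then
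$$\E[S^2]=2\E[X^2Y^2]+2\E[XY]^2,\qquad \E[T^2]=2\E[X^2]\E[Y^2]+2\E[XY]^2<\infty .$$
If $\E[X^2Y^2]=\infty$, both sides of \eqref{eq:q2} are infinite. Otherwise $\E[ST]=0$, because $\E[X]=\E[Y]=0$, and \eqref{eq:q2} follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

Identity \eqref{eq:split} gives each feature of the diamond transport its own role. The antimonotone absolute values minimize the first term, and the independent signs remove the others. The identity also shows where the argument stops for two questions raised by \citet{WZ25}, which we do not settle.
\begin{enumerate}
\item[(i)] For asymmetric marginals, $m_1^\pi(s,0)$ and $m_2^\pi(0,t)$ cannot both vanish identically, and the terms of \eqref{eq:split} need not have a common minimizer.
\item[(ii)] For the $q$-rectangular cost with $q>2$, Lemma \ref{lem:rearr} still applies to $k$. However, $|z|^q$ is no longer a positive mixture of the functions $1-\cos(sz)$, so we lose control of the sign of the remainder.
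\end{enumerate}

\begin{thebibliography}{9}

\bibitem[Fr\'echet(1951)]{F51}
M.~Fr\'echet. Sur les tableaux de corr\'elation dont les marges sont donn\'ees. \emph{Annales de l'Universit\'e de Lyon, Section A}, 14:53--77, 1951.

\bibitem[Hoeffding(1940)]{H40}
W.~Hoeffding. Ma{\ss}stabinvariante Korrelationstheorie. \emph{Schriften des Mathematischen Instituts und des Instituts f\"ur Angewandte Mathematik der Universit\"at Berlin}, 5, 1940.

\bibitem[Schilling et~al.(2012)]{SSV12}
R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.

\bibitem[Sz\'ekely et~al.(2007)]{SRB07}
G.~J. Sz\'ekely, M.~L. Rizzo, and N.~K. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics}, 35(6):2769--2794, 2007.

\bibitem[Wang and Zhang(2025)]{WZ25}
R.~Wang and Z.~Zhang. Quadratic-form optimal transport. \emph{Mathematical Programming}, 2025. doi:10.1007/s10107-025-02282-5. Numbering follows arXiv:2501.04658, version dated June 2026.

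\bibitem[Wang and Zhang(2026)]{WZ26}
R.~Wang and Z.~Zhang. Diamond transports in quadratic-form and distorted optimal transport. arXiv:2607.22589, 2026.

\end{thebibliography}

\appendix

\begin{center}
\LARGE\bf Appendices
\end{center}

\section{The set \texorpdfstring{$\mathcal D$}{D} cannot be arbitrary}\label{app:interval}

Theorem \ref{thm:main} fails if \eqref{eq:cond} is required only at the squared distances that actually occur.

\begin{example}\label{ex:counter}
Let $\mu=\nu$ be uniform on $\{-1,0,1\}$ and let $\mathcal D=\{0,1,4\}$. The function $\phi_n(u)=e^{-nu}+n^{-1}e^{-u/16}$ is completely monotone, and
$$\phi_n'(u)+2u\phi_n''(u)=n(2nu-1)e^{-nu}-\frac{1-u/8}{16n}\,e^{-u/16}$$
is negative on $\mathcal D$ for large $n$. As $n\to\infty$, the transport cost of a coupling $\pi$ tends to the sum of the squares of its nine point masses. For $\mu\otimes\nu$, this sum is $1/9$. By \eqref{eq:signs}, $\dia$ has mass $1/6$ at each of $(\pm1,0)$ and $(0,\pm1)$, and mass $1/12$ at each of the four corners, which gives $5/36>1/9$. So $\dia$ is not a minimizer for large $n$.
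\end{example}

There is nevertheless a valid hypothesis that involves only the supports. The proof of Lemma \ref{lem:rearr} evaluates $k$ only on $(\mathrm{supp}\,\mu)^2$ and $(\mathrm{supp}\,\nu)^2$. Hence, for centered marginals, Theorem \ref{thm:main} remains true if \eqref{eq:cond} is replaced by the weaker requirement that $\phi((x-x')^2)+\phi((x+x')^2)$ decrease in $|x|$ on each of these two sets.

\section{The rectangular cost function}\label{app:rect}

For $q=1$, no symmetry is needed, and the proof of \citet{WZ25} is already short. We include their pointwise minimization for completeness. Our only change is to write it as a square and to use \eqref{eq:UV} in place of the piecewise formula for the diamond copula.

\begin{theorem}[{\citealp[Theorem 11]{WZ25}}]\label{thm:rect}
For $\mu,\nu\in\mathcal P_1(\R)$ and $c(x,y,x',y')=|(x-x')(y-y')|$, the only minimizer of $J$ over $\Pi(\mu,\nu)$ is $\dia$.
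\end{theorem}

\begin{proof}
Let $\xi_u(x)$ equal $1$ if $x\le u$ and $-1$ otherwise, so that $|x-x'|=\frac12\int(1-\xi_u(x)\xi_u(x'))\dd u$. Put $a=\E[\xi_u(X)]=2F_\mu(u)-1$, $b=\E[\xi_v(Y)]=2F_\nu(v)-1$, and $m^\pi=\E[\xi_u(X)\xi_v(Y)]$. By Tonelli's theorem,
$$J(\pi)=\frac14\iint\big(1-a^2-b^2+(m^\pi)^2\big)\dd u\dd v .$$
Taking expectations in $(1\pm\xi_u(X))(1\pm\xi_v(Y))\ge0$, for all four choices of signs, gives $|m^\pi|\ge(|a|+|b|-1)_+$.

For $\dia$, \eqref{eq:UV} gives $\{X\le u\}=\{\varepsilon_1R\le a\}$ and $\{Y\le v\}=\{\varepsilon_2(1-R)\le b\}$. Given $R$, the variables $\xi_u(X)$ and $\xi_v(Y)$ are thus independent, with means $\sgn(a)\mathbf 1_{\{R<|a|\}}$ and $\sgn(b)\mathbf 1_{\{1-R<|b|\}}$ almost surely. Hence $|m^{\dia}|=(|a|+|b|-1)_+$, and $\dia$ minimizes the integrand at every $(u,v)$.

The minimum is at most $J(\mu\otimes\nu)<\infty$. By the midpoint argument of \eqref{eq:mid}, any two minimizers have the same $m^\pi=4\pi((-\infty,u]\times(-\infty,v])-a-b-1$ for almost every $(u,v)$. Their cdfs then coincide, by right-continuity.
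\end{proof}

\end{document}
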